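# What a Generative Pseudoinverse Learns: Sharp Consistency Bounds at the Training Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the consistency error of a flow-based generative pseudoinverse at the global optimum of its training loss. With $d$ measurements and likelihood width $\sigma$, the mean squared error is at most $2.0766\ldots\times d\sigma^2$. This constant is optimal, so the known bound $2d\sigma^2$ for an idealized model does not extend to the trained flow. For a fixed prior, the error is asymptotic to $\sigma^4$ times the Fisher information of the measurements, whenever that is finite. One extra pass through the optimal flow removes the error and yields exact posterior samples.

## 1 Introduction

A restored image $x$ is consistent with a measurement $y$ if the degradation $\mathcal D$ maps it back to $y$. Floros et al. (2025) pursue this property in super-resolution by training a normalizing flow to reproduce $\mathcal D$ in some of its coordinates and then running it backward. They bound the mean squared consistency error by $2d\sigma^2$, assuming that these coordinates equal $\mathcal D(x)$ plus independent Gaussian noise. However, a flow is deterministic, and its loss does not produce such noise. This raises a question:

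*How consistent is the flow that actually minimizes the training loss?*

We answer it by identifying the optimal flow through a Wasserstein proximal step of the entropy and then estimating the associated transport map on clean measurements.

The loss goes back to Kruse et al. (2021). The posterior guarantees of Ardizzone et al. (2019), Hagemann & Neumayer (2021) and Shekhar et al. (2026) concern other objectives. Closest to our work is Heilenkötter (2025), who treats linear problems without a latent variable, derives the stationarity condition underlying Equation 3 below, and reads it as an implicit Euler step for diffusion. Proximal steps have also been built into flows by design (Cheng et al., 2023). We go beyond these works in two respects:

- We give an exact formula for the excess loss. It identifies the global optimum in the presence of a latent variable and shows how to turn that optimum into an exact posterior sampler.
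- We find the optimal worst-case constant, the exact tail exponent and the small-$\sigma$ asymptotics of the consistency error. These are our main results.

## 2 Degradation Flows

Let $\mathcal X=\mathbb R^{d+m}$, $\mathcal Y=\mathbb R^d$ and $\mathcal Z=\mathbb R^m$, and let $\gamma$ be the standard Gaussian density on $\mathcal Z$. Throughout, the prior $p$ is a density with finite second moment and finite entropy $h(p)=-\int p\log p$. The degradation $\mathcal D:\mathcal X\to\mathcal Y$ is continuous, and $q=\mathcal D_\#p$ has a density and a finite second moment. These conditions on $\mathcal D$ hold whenever it is linear and onto, as bicubic downsampling is.

A *flow* is a $C^1$ diffeomorphism $f=(f_{\mathcal Y},f_{\mathcal Z}):\mathcal X\to\mathcal Y\times\mathcal Z$. Algorithm 1 of Floros et al. (2025) minimizes

$$L(f)=\mathbb E_{x\sim p}\left[\frac{\|f_{\mathcal Y}(x)-\mathcal D(x)\|^2}{2\sigma^2}+\frac{\|f_{\mathcal Z}(x)\|^2}{2}-\log|\det\nabla f(x)|\right].\tag{1}$$

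A measurement $y\sim q$ is then restored as $f^{-1}(y,z)$, where $z$ comes from $\gamma$ or from a latent diffusion model.

## 3 Wasserstein Proximal Steps

Let $W_2$ be the quadratic Wasserstein distance. Among densities with finite second moment, the functional

$$\mathcal F(\mu)=\frac{W_2^2(\mu,q)}{2\sigma^2}-h(\mu)\tag{2}$$

has a unique minimizer $\rho$ (Jordan et al., 1998, Proposition 4.1). By Brenier (1991), the optimal transport from $\rho$ to $q$ is a map $T=\nabla\varphi$ with $\varphi$ convex. As recalled in Appendix A, $\varphi$ is finite, $\rho$ is positive, and

$$T(v)=v+\sigma^2\nabla\log\rho(v).\tag{3}$$

Where $\varphi$ is not differentiable, $T$ denotes its subgradient of least norm. With $\varphi^*$ the convex conjugate, define the duality gap

$$G(v,y)=\sigma^{-2}\left[\varphi(v)+\varphi^*(y)-v^\top y\right].$$

It is nonnegative, and it vanishes exactly when $y\in\partial\varphi(v)$.

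## 4 Main Results

Set $L_\star=h(p)-\frac m2\log2\pi+\mathcal F(\rho)$.

**Definition 1 (Optimal Flow).** A flow is *optimal* if $L(f)=L_\star$.

**Theorem 1 (Appendix B).** *Every flow satisfies*

$$L(f)=L_\star+D_{\rm KL}(f_\#p\,\|\,\rho\otimes\gamma)+\mathbb E_{x\sim p}\,G(f_{\mathcal Y}(x),\mathcal D(x)).\tag{4}$$

*(a) If $f$ is optimal, then $\mathcal D(f^{-1}(y,z))=T(y)$ for all $y,z$. If $L(f_j)\to L_\star$, then $\mathcal D(f_j^{-1}(y,z))\to T(y)$ in probability under $q\otimes\gamma$.*

*(b) If $\mathcal D$ is linear and onto, then $\inf_fL(f)=L_\star$. The infimum is attained when $p=p_0*\mathcal N(0,\eta I)$ with $\eta>0$, that is, after Gaussian dequantization.*

The inconsistency of an optimal flow is therefore a deterministic bias, $T(y)-y$. No refinement of $z$ can change it.

**Definition 2 (Consistency Error).** We write $\mathcal E=\mathbb E_{y\sim q}\|T(y)-y\|^2$.

**Remark 1.** Classical estimates for proximal steps control $W_2^2(\rho,q)$, which is the average of the same integrand under $\rho$. Here the average is under $q$, which can be nearly singular with respect to $\rho$.

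### 4.1 Worst-Case Consistency

For $\lambda>2$, put

$$\kappa(\lambda)=\frac{(\lambda-1)^2}{\lambda},\qquad I(\lambda)=\frac12\left[\frac{(\lambda-1)(\lambda-2)}{\lambda}-\log\lambda\right].$$

The function $I$ is negative near $2$ and has derivative $(\lambda-2)(\lambda+1)/2\lambda^2$. It thus has a single zero, $\lambda_\star=3.8144\ldots$. Let

$$\kappa_\star=\kappa(\lambda_\star)=2.0766\ldots$$

**Theorem 2 (Appendix C).** *Let $\Delta=\|T(y)-y\|/\sigma$ with $y\sim q$.*

*(a) For every prior, degradation, $\sigma>0$ and $\lambda>2$,*

$$\mathcal E\le\kappa_\star d\sigma^2,\qquad \mathbb P\big(\Delta^2\ge\kappa(\lambda)d\big)\le e^{-dI(\lambda)}.$$

*(b) Let $d\ge2$ and let $\mathcal D$ be linear and onto. For all $\sigma,\varepsilon>0$ and $\lambda>2$, there is a smooth positive prior, admitting a smooth optimal flow, such that*

$$\mathbb P\big(\Delta^2\ge\kappa(\lambda)(d-1)-\varepsilon\big)\ge\frac1{1+3e^{(d-1)I(\lambda)}}.$$

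*In particular, $\sup_p\mathcal E/\sigma^2=\kappa_\star d-O(\log d)$, and $\sup_p\mathcal E>2d\sigma^2$ for every $d\ge400$. For each $\lambda>\lambda_\star$, the exponent $I(\lambda)$ is exact as $d\to\infty$.*

A $16\times16$ colour measurement has $d=768$, so the bound $2d\sigma^2$ can already fail at that size. This does not contradict Theorem 1 of Floros et al. (2025), whose hypothesis an optimal flow does not satisfy.

### 4.2 Consistency for a Fixed Prior

Let $J(q)=4\int\|\nabla\sqrt q\|^2$ be the Fisher information, taken to be infinite unless $\sqrt q\in H^1(\mathbb R^d)$.

**Theorem 3 (Appendix D).** *If $J(q)<\infty$, then*

$$\mathcal E\le(d+4)\,\sigma^4J(q)\quad\text{for all }\sigma>0,\qquad\lim_{\sigma\to0}\frac{\mathcal E}{\sigma^4}=J(q).$$

**Remark 2.** The idealized Gaussian model converges more slowly. In that model, given $y$, the residual $(\mathcal D(x)-y)/\sigma$ has density proportional to $q(y+\sigma w)e^{-\|w\|^2/2}$. Its second moment tends to $d$ at every Lebesgue point with $q(y)>0$. By Fatou's lemma, the error is at least $(1-o(1))d\sigma^2$.

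### 4.3 Removing the Bias

The bias arises because an optimal flow stores $y$ at the coordinate $T^{-1}(y)$, while the sampler reads it at the coordinate $y$. The flow itself supplies the correct coordinate.

**Corollary 1 (Appendix B).** *Let $f$ be optimal, for any $\sigma>0$. For $q$-almost every $y$ and every $x_0$ with $\mathcal D(x_0)=y$, the image*

$$f^{-1}\big(f_{\mathcal Y}(x_0),z\big),\qquad z\sim\gamma,$$

*is exactly consistent with $y$ and has the posterior law $p(\cdot\mid\mathcal D(x)=y)$.*

For linear $\mathcal D$, one may take $x_0$ to be the Moore–Penrose solution.

## 5 Examples

**Gaussian measurements.** If $q=\mathcal N(0,s^2I)$, then $\rho=\mathcal N(0,R^2I)$ and $T(v)=sv/R$, where $R=(s+\sqrt{s^2+4\sigma^2})/2$. The restored image therefore has slightly too little low-resolution contrast. The error is $\mathcal E=d\sigma^4s^2/R^4$, which agrees with Theorem 3 since $J(q)=d/s^2$.

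**A sphere and its centre.** The priors in Theorem 2(b) put their measurements near a sphere of radius $\sigma\sqrt{\kappa(\lambda)(d-1)}$ and near its centre. For $\lambda<\lambda_\star$, the centre has exponentially small probability. Nevertheless, the optimal flow stores the sphere at a larger radius and devotes the whole enclosed ball to the centre. Almost every clean measurement is then restored as an image from this rare class.

## 6 Discussion

The trained flow and the idealized Gaussian model differ in both directions. The flow has a larger worst-case error, but for a fixed regular prior its error is of order $\sigma^4$ rather than $\sigma^2$.

Our results concern the population loss over unrestricted flows, and we report no experiments. The tail bound passes to the limit along minimizing sequences by Theorem 1(a), but we give no rate for a finite network. Corollary 1 evaluates the flow at $x_0$, where a finite network may be inaccurate if $x_0$ is unlike the training images.

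Two questions remain open. Theorems 2(a) and 3 cover nonlinear degradations, but we have shown that $L_\star$ can be approached only for linear ones. We also do not know the best dependence on $d$ in the first bound of Theorem 3.

## A Potentials and Contractions

Define

$$V(v)=\frac{\|v\|^2/2-\varphi(v)}{\sigma^2},\qquad\psi(y)=\frac{\varphi^*(y)-\|y\|^2/2}{\sigma^2},$$

so that $G(v,y)=\psi(y)+\|v-y\|^2/2\sigma^2-V(v)$. The first lemma is the standard optimality condition for Equation 2. We include a proof on the whole space.

**Lemma 1.** *The function $\varphi$ is finite and, after adding a constant to it, $\rho=e^{-V}$. Conversely, suppose a finite convex $\varphi$ makes $e^{-V}$ a probability density with finite entropy and second moment, and $\nabla\varphi$ pushes this density to $q$. Then $e^{-V}$ minimizes $\mathcal F$.*

*Proof.* Push $\rho$ forward by $\mathrm{id}+\varepsilon\zeta$, where $\zeta$ is a smooth compactly supported vector field. The entropy changes by $\varepsilon\,\mathbb E_\rho\operatorname{div}\zeta+O(\varepsilon^2)$. The new squared distance to $q$ is at most $\mathbb E_\rho\|v+\varepsilon\zeta(v)-T(v)\|^2$. Minimality for both signs of $\varepsilon$ gives, in the sense of distributions,

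$$\nabla\rho=\sigma^{-2}(T-\mathrm{id})\rho\in L^1.$$

Let $\Omega$ be the interior of $\{\varphi<\infty\}$. This convex set carries $\rho$, and $V$ is locally Lipschitz on it. Hence $\nabla(\rho e^V)=0$ on $\Omega$, and we may normalize $\varphi$ so that $\rho=e^{-V}1_\Omega$.

Since $\varphi$ has an affine minorant, each ball $B$ admits $c>0$ with $\rho\ge c$ on $B\cap\Omega$. Then $c1_\Omega=\min(\rho,c)$ lies in $W^{1,1}(B)$, and a two-valued Sobolev function on a ball is constant. Thus $\Omega=\mathbb R^d$.

For the converse, integrate $G\ge0$ against an optimal coupling of $\mu$ and $q$. This gives $\mathcal F(\mu)\ge D_{\rm KL}(\mu\|e^{-V})-\mathbb E_q\psi$. The coupling induced by $\nabla\varphi$ gives $\mathcal F(e^{-V})\le-\mathbb E_q\psi$. ∎

Because $G\ge0$ and $G(v,T(v))=0$, for every $v$ we have

$$V(v)=\min_y\left\{\psi(y)+\frac{\|v-y\|^2}{2\sigma^2}\right\}=\psi(T(v))+\frac{\|v-T(v)\|^2}{2\sigma^2}\le\psi(v).\tag{5}$$

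Integrating the second equality against $\rho$ shows that $\psi\in L^1(q)$ and $\mathbb E_q\psi=-\mathcal F(\rho)$.

A map $U$ is *monotone* if $(U(v)-U(v'))^\top(v-v')\ge0$ for all $v,v'$. The map $T$ is an example.

**Lemma 2.** *Let $U$ be Borel and monotone, let $0<\alpha\le1$, and put $S=\alpha\,\mathrm{id}+(1-\alpha)U$. Then $\int F\circ S\le\alpha^{-d}\int F$ for every Borel $F\ge0$.*

*Proof.* Monotonicity gives $\|S(v)-S(v')\|\ge\alpha\|v-v'\|$. So $S$ is injective, with an $\alpha^{-1}$-Lipschitz inverse on its range. Hence $\operatorname{vol}S^{-1}(A)\le\alpha^{-d}\operatorname{vol}A$ for every Borel set $A$. ∎

## B Theorem 1 and Corollary 1

*Proof of Equation 4.* Let $\mu$ be the density of $f_\#p$, and write $(v,z)=f(x)$ and $y=\mathcal D(x)$. Since $p(x)=\mu(v,z)|\det\nabla f(x)|$, the integrand of Equation 1 equals

$$G(v,y)+\log\frac{\mu(v,z)}{\rho(v)\gamma(z)}-\psi(y)-\log p(x)-\frac m2\log2\pi.$$

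Each term has an integrable negative part, so we may take expectations term by term. ∎

*Proof of (a).* If $f$ is optimal, then $f_\#p=\rho\otimes\gamma$, and $G(v,\mathcal D(f^{-1}(v,z)))$ vanishes Lebesgue-almost everywhere. This function is nonnegative and lower semicontinuous, so it vanishes everywhere. For each $z$, the map $\mathcal D(f^{-1}(\cdot,z))$ is thus a continuous selection of $\partial\varphi$. It follows that $\varphi$ is differentiable and that this map is $T$.

Now let $L(f_j)\to L_\star$, and put $G_j(v,z)=G(v,\mathcal D(f_j^{-1}(v,z)))$. By Equation 4, the mean of $G_j$ under $(f_j)_\#p$ tends to zero. By Pinsker's inequality, $(f_j)_\#p\to\rho\otimes\gamma$ in total variation. So $G_j\to0$ in probability under $\rho\otimes\gamma$, and also under $q\otimes\gamma$ because $q\ll\rho$.

Let $\varphi$ be differentiable at $v$. Testing the supremum that defines $\varphi^*(y)$ at distance $\delta$ from $v$, in the direction of $y-T(v)$, gives

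$$\sigma^2G(v,y)\ge\delta\|y-T(v)\|-o(\delta),$$

with a remainder independent of $y$. Hence $G(v,y_j)\to0$ forces $y_j\to T(v)$. Applying this along almost surely convergent subsequences proves the claim. ∎

*Proof of (b).* Complete $y=\mathcal D(x)$ to linear coordinates $(y,w)$ on $\mathcal X$.

First let $p$ be a Gaussian convolution. Its marginal densities are smooth and positive, and its successive conditional distribution functions are smooth. The triangular transform of Rosenblatt (1952) therefore gives a diffeomorphism $(y,w)\mapsto(y,K(y,w))$ that pushes $p$ to $q\otimes\gamma$.

The Brenier map between positive, locally Hölder densities on $\mathbb R^d$ is a $C^1$ diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin & Figalli, 2019, Corollary 5; for $d=1$, use distribution functions). By Lemma 1, this applies to $T$. The flow $f(y,w)=(T^{-1}(y),K(y,w))$ makes both remainders in Equation 4 vanish.

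For general $p$, let $f_\eta$ be optimal for $p_\eta=p*\mathcal N(0,\eta I)$. With $\xi\sim\mathcal N(0,\eta I)$, consider the random flow

$$x\mapsto f_\eta(x+\xi)-(\mathcal D(\xi),0).$$

Its loss under $p$, averaged over $\xi$, equals the loss of $f_\eta$ under $p_\eta$. Hence $\inf L\le L_\star(p_\eta)$. Finally, $\limsup_{\eta\to0}L_\star(p_\eta)\le L_\star(p)$, because $h$ is upper semicontinuous in $W_2$ and $\rho$ is a competitor in Equation 2 for $\mathcal D_\#p_\eta$. ∎

*Proof of Corollary 1.* By (a), $T(f_{\mathcal Y}(x))=\mathcal D(x)$ for every $x$. This gives exact consistency, and also $f_{\mathcal Y}(x)\in\partial\varphi^*(\mathcal D(x))$.

Since $q$ has a density and $\varphi^*$ is finite $q$-almost everywhere, $\varphi^*$ is differentiable at $q$-almost every $y$. For such $y$, we have $f_{\mathcal Y}=\nabla\varphi^*(y)$ on all of $\mathcal D^{-1}(y)$.

For $x\sim p$, the latent $f_{\mathcal Z}(x)\sim\gamma$ is independent of $f_{\mathcal Y}(x)$, and hence of $\mathcal D(x)$. Conditioning the identity $x=f^{-1}(\nabla\varphi^*(\mathcal D(x)),f_{\mathcal Z}(x))$ on $\mathcal D(x)=y$ completes the proof. ∎

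## C Theorem 2

By rescaling the measurements, we may take $\sigma=1$.

*Proof of (a).* Define $V_\lambda(v)=\inf_y\{\psi(y)+\|v-y\|^2/2\lambda\}$. We first show that

$$\int e^{-V_\lambda}\le\lambda^{d/2}.\tag{6}$$

This is a functional analogue of the volume growth bound for parallel sets (Kneser, 1951), and it uses the same idea of contracting toward a nearest point.

Choose points $y_i$ such that the pairs $(y_i,\psi(y_i))$ are dense in the finite part of the graph of $\psi$. Let $V_{\lambda,N}(v)$ be the minimum over $y_1,\dots,y_N$, and let $U(v)$ be the first minimizer. Adding the minimality inequalities at two points shows that $U$ is monotone. Take $\alpha=\lambda^{-1/2}$ and $S=\alpha\,\mathrm{id}+(1-\alpha)U$. By Equation 5,

$$V(S(v))\le\psi(U(v))+\tfrac12\|S(v)-U(v)\|^2=V_{\lambda,N}(v).$$

Lemma 2 gives $\int e^{-V_{\lambda,N}}\le\int\rho\circ S\le\lambda^{d/2}$. Since $V_{\lambda,N}\downarrow V_\lambda$, Equation 6 follows by monotone convergence.

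Next, follow a point through two applications of $T$. Write $y=T(v)$ and $y'=T(y)$. Equation 5 gives

$$V(v)=\psi(y)+\tfrac12\|v-y\|^2,\qquad\psi(y)\ge V(y)=\psi(y')+\tfrac12\|y-y'\|^2.$$

Put $\theta=(\lambda-2)/(\lambda-1)$, so that $1-\theta=1/(\lambda-1)$. By the Cauchy–Schwarz inequality,

$$V(v)-\frac\theta2\|y-y'\|^2\ge\psi(y')+\frac{\|v-y\|^2}2+\frac{\|y-y'\|^2}{2(\lambda-1)}\ge\psi(y')+\frac{\|v-y'\|^2}{2\lambda}\ge V_\lambda(v).$$

If $v\sim\rho=e^{-V}$, then $y\sim q$ and $\|y-y'\|=\Delta$. Therefore

$$\mathbb E\,e^{\theta\Delta^2/2}\le\int e^{-V_\lambda}\le\lambda^{d/2}.\tag{7}$$

Since $2I(\lambda)=\theta\kappa(\lambda)-\log\lambda$, Markov's inequality gives the tail bound. Jensen's inequality gives $\mathbb E\Delta^2\le d\,\theta^{-1}\log\lambda$, which equals $\kappa_\star d$ at $\lambda=\lambda_\star$. ∎

*Proof of (b).* Put $n=d-1$ and $r=\sqrt{n\kappa(\lambda)}=\sqrt{n\lambda}-\sqrt{n/\lambda}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0<\delta<1/2$, define

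$$g_\delta(s)=\delta^2s+(1-\delta)\,r\,\chi\!\left(\frac{s-r}\delta\right),\qquad\varphi_\delta(v)=\int_0^{\|v\|}g_\delta(s)\,ds.$$

Then $\varphi_\delta$ is convex, and $T_\delta=\nabla\varphi_\delta$ is a smooth bi-Lipschitz diffeomorphism. Let

$$\rho_\delta\propto e^{\varphi_\delta(v)-\|v\|^2/2},\qquad q=(T_\delta)_\#\rho_\delta.$$

Both densities are smooth and positive, with finite entropy and second moment. By Lemma 1, $\rho_\delta$ minimizes Equation 2 for this $q$. In the coordinates $(y,w)$ of Appendix B, take $p=q\otimes\gamma$. The flow $(T_\delta^{-1}(y),w)$ is then optimal by Equation 4.

Fix $v$ with $\|v\|>r$. For small $\delta$ we have $g_\delta(\|v\|)=r-\delta(r-\delta\|v\|)<r$. Hence

$$\|T_\delta(v)-T_\delta(T_\delta(v))\|=(1-\delta^2)\,g_\delta(\|v\|)\longrightarrow r.$$

By dominated convergence, $\rho_\delta$ tends in $L^1$ to $\rho_0\propto\exp\big(r(\|v\|-r)_+-\|v\|^2/2\big)$. It follows that

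$$\liminf_{\delta\to0}\mathbb P(\Delta^2\ge r^2-\varepsilon)\ge\rho_0(\|v\|>r).\tag{8}$$

Under $\rho_0$, the density of $s=\|v\|$ is proportional to

$$F_0(s)=s^ne^{-s^2/2}\ \ (s\le r),\qquad F_1(s)=s^ne^{-r^2/2-(s-r)^2/2}\ \ (s>r).$$

As functions on $(0,\infty)$, these peak at $s_0=\sqrt n$ and $s_1=\sqrt{n\lambda}>r$. We have $(\log F_0)''\le-1$ everywhere, and $(\log F_1)''\ge-2$ on $[s_1,\infty)$. Thus

$$\frac{\rho_0(\|v\|\le r)}{\rho_0(\|v\|>r)}\le\frac{\sqrt{2\pi}\,F_0(s_0)}{\frac12\sqrt\pi\,F_1(s_1)}=2\sqrt2\,\exp\left[\frac n2\left(\kappa(\lambda)+\frac1\lambda-1-\log\lambda\right)\right]=2\sqrt2\,e^{nI(\lambda)}.$$

Since $2\sqrt2<3$, Equation 8 gives the stated probability bound for small $\delta$. Letting $\varepsilon\to0$, we obtain

$$\sup_p\mathcal E\ge\frac{n\,\kappa(\lambda)}{1+3e^{nI(\lambda)}}.$$

The remaining claims follow from three choices of parameter.

- Take $\lambda=\lambda_\star-C(\log d)/d$ with $C$ large. Since $I'(\lambda_\star)>0$, the right side is $\kappa_\star d-O(\log d)$.
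- Take $\lambda=15/4$, for which $\kappa(\lambda)=121/60$ and $I(\lambda)<-0.019$. The right side exceeds $803$ at $d=400$, and its ratio to $d$ increases with $d$.
- For the tail exponent at $\lambda>\lambda_\star$, use the probability bound at $\lambda'>\lambda$. Let $d\to\infty$ and then $\lambda'\downarrow\lambda$. ∎

## D Theorem 3

*Proof.* Write $t=\sigma^2$, $W=W_2(\rho,q)$ and $a=(\mathrm{id}-T)/t$. Then $a=-\nabla\log\rho$ almost everywhere, and

$$W^2=t^2J(\rho),\qquad\mathcal E=t^2\,\mathbb E_q\|a\|^2.$$

**Step 1: changing the measure from $\rho$ to $q$.** For $0\le\alpha<1$, put $S_\alpha=\alpha\,\mathrm{id}+(1-\alpha)T$. Using the competitor $T(v)$ in Equation 5 at the point $S_\alpha(v)$ gives

$$V(S_\alpha(v))\le V(v)-\tfrac12(1-\alpha^2)\,t\|a(v)\|^2.\tag{9}$$

Since $v-S_\alpha(v)=(1-\alpha)t\,a(v)$, monotonicity gives $(T(v)-T(S_\alpha(v)))^\top a(v)\ge0$. Also, $t\,a(S_\alpha(v))=\alpha t\,a(v)+T(v)-T(S_\alpha(v))$. Hence

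$$a(S_\alpha(v))^\top a(v)\ge\alpha\|a(v)\|^2.\tag{10}$$

Let $0<\alpha<1$, $\beta=1-\alpha^2$ and $H=\beta t\|a\|^2/2$. Equation 9 says that $\rho e^H\le\rho\circ S_\alpha$. By Lemma 2, every Borel $F\ge0$ therefore satisfies

$$\mathbb E_\rho\big[e^H\,F\circ S_\alpha\big]\le\alpha^{-d}\,\mathbb E_\rho F.\tag{11}$$

Taking $F=\|a\|^2$ and using Equation 10 yields $\mathbb E_\rho[e^H\|a\|^2]\le\alpha^{-d-2}J(\rho)$. The Donsker–Varadhan inequality, together with $\log u\le u-1$ and $e^H-1\le He^H$, gives

$$\mathbb E_qH\le D_{\rm KL}(q\|\rho)+\log\mathbb E_\rho e^H\le D_{\rm KL}(q\|\rho)+\mathbb E_\rho[He^H].$$

Thus, for every $0<\beta<1$,

$$\mathbb E_q\|a\|^2\le\frac{2D_{\rm KL}(q\|\rho)}{\beta t}+(1-\beta)^{-(d+2)/2}J(\rho).\tag{12}$$

**Step 2: the bound for all $\sigma$.** We use two classical inequalities (see also Ambrosio et al., 2008, Chapters 9 and 10):

- displacement concavity of entropy, $h((S_\alpha)_\#\rho)\ge\alpha h(\rho)+(1-\alpha)h(q)$ (McCann, 1997);
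- the HWI inequality, $h(\rho)-h(q)\le W\sqrt{J(q)}$ (Otto & Villani, 2000).

The second shows that $h(q)$ is finite. Insert the first into $\mathcal F(\rho)\le\mathcal F((S_\alpha)_\#\rho)$, use $W_2((S_\alpha)_\#\rho,q)\le\alpha W$, divide by $1-\alpha$ and let $\alpha\uparrow1$. This gives $W^2/t\le h(\rho)-h(q)$, so

$$tJ(\rho)\le h(\rho)-h(q)\le t\sqrt{J(\rho)J(q)}.$$

In particular, $J(\rho)\le J(q)$. Since $h(\rho)=\mathbb E_\rho V$ and $D_{\rm KL}(q\|\rho)=\mathbb E_\rho[V\circ T]-h(q)$, we also get

$$D_{\rm KL}(q\|\rho)\le t\sqrt{J(\rho)J(q)}-\mathbb E_\rho[V-V\circ T].\tag{13}$$

By Equation 9 with $\alpha=0$, the last expectation is at least $tJ(\rho)/2$. Hence $D_{\rm KL}(q\|\rho)\le tJ(q)/2$.

Now take $\beta=1/(d+2)$ in Equation 12. Since $(1-1/k)^{-k/2}<2$ for $k\ge3$, we obtain $\mathbb E_q\|a\|^2\le(d+4)J(q)$.

**Step 3: $D_{\rm KL}(q\|\rho)=o(t)$.** All limits below are as $t\to0$. We have $W\le t\sqrt{J(q)}$, so $\rho\to q$ weakly. Given $\varepsilon>0$, choose a smooth compactly supported field $\zeta$ with $\|\zeta+\nabla\log q\|_{L^2(q)}\le\varepsilon$. Integration by parts gives

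$$\|a-\zeta\|_{L^2(\rho)}^2=J(\rho)-2\,\mathbb E_\rho\operatorname{div}\zeta+\mathbb E_\rho\|\zeta\|^2.$$

The same expression with $q$ in place of $\rho$ equals $\|\zeta+\nabla\log q\|^2_{L^2(q)}$. Since $J(\rho)\le J(q)$,

$$\limsup\|a-\zeta\|_{L^2(\rho)}\le\varepsilon.\tag{14}$$

As $\varepsilon$ is arbitrary, this implies $J(\rho)\to J(q)$. For fixed $0<\alpha<1$, Equation 11 with $F=\|a-\zeta\|^2$ and the triangle inequality give

$$\|a\circ S_\alpha-a\|_{L^2(\rho)}\le(1+\alpha^{-d/2})\|a-\zeta\|_{L^2(\rho)}+\operatorname{Lip}(\zeta)\,W.$$

The left side therefore tends to zero, and so $\mathbb E_\rho[(a\circ S_\alpha)^\top a]\to J(q)$.

Along any segment, a finite convex function is the integral of any selection of its subgradients. Applied to $\varphi$, this gives

$$V(v)-V(T(v))=t\int_0^1a(S_\alpha(v))^\top a(v)\,d\alpha.$$

The integrand is nonnegative by Equation 10. Tonelli's theorem and Fatou's lemma yield $\liminf t^{-1}\mathbb E_\rho[V-V\circ T]\ge J(q)$. Equation 13 now gives $D_{\rm KL}(q\|\rho)=o(t)$.

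**Step 4: the limit.** Letting $t\to0$ and then $\beta\to0$ in Equation 12 gives $\limsup\mathbb E_q\|a\|^2\le J(q)$.

For the lower bound, put $M=\sup\|\zeta\|$. Then

$$\mathbb E_q\|a\|^2\ge\mathbb E_\rho\min(\|a\|,M)^2-M^2\|q-\rho\|_{L^1},$$

and the last term tends to zero by Pinsker's inequality. Moreover, $\|\zeta\|\le\min(\|a\|,M)+\|a-\zeta\|$ pointwise. By Equation 14,

$$\liminf\|a\|_{L^2(q)}\ge\|\zeta\|_{L^2(q)}-\varepsilon\ge\sqrt{J(q)}-2\varepsilon.$$

Letting $\varepsilon\to0$ completes the proof. ∎
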